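\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{{\mathrm{sign}}}
\newcommand{\dist}{{\mathrm{dist}}}
\newcommand{\capp}{{\mathrm{cap}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newsavebox{\algbox}
\newenvironment{algo}[1]
{\begin{lrbox}{\algbox}\begin{minipage}{0.93\linewidth}
\begin{center}\textbf{\texttt{#1}}\end{center}
\begin{tabbing}\quad\=\quad\=\quad\=\quad\=\kill}
{\end{tabbing}\end{minipage}\end{lrbox}
\begin{center}\fbox{\usebox{\algbox}}\end{center}}

\title{ForgetBoost: A Boosting Algorithm that Does Not Store an Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

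\begin{document}

\maketitle

\begin{abstract}
We study how much a boosting algorithm must remember. Suppose that the labels are given by a $k$-bit network and the input distribution is known. For every fixed $\alpha>0$, we boost an arbitrary black-box weak learner with edge $\gamma$ to error $\epsilon$ while storing one weak hypothesis and $O(k^{1+\alpha}+\log\frac{1}{\gamma\epsilon})$ more bits. The booster reads polynomially many examples, and it outputs a single network of the original size. We prove that no fixed polynomial number of examples allows $k^{1+o(1)}$ bits. We also prove that if the input distribution is unknown, then $\Omega(k\log(1/\epsilon)/\gamma^2)$ bits, the size of a whole ensemble, can be necessary. These results bound memory and samples, and leave computation unrestricted.
\end{abstract}

\section{Introduction}

Boosting turns a learner that is slightly better than guessing into one that is nearly always right \cite{Schapire,Freund,FS}. The classical algorithms reach error $\epsilon$ from edge $\gamma$ by collecting $\Theta(\log(1/\epsilon)/\gamma^2)$ weak hypotheses. They keep all of them, both to reweight the data and to predict. If each weak hypothesis is a neural network with $k$ bits of parameters, this takes $\Theta(k\log(1/\epsilon)/\gamma^2)$ bits, even when one such network labels the data perfectly.

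SelfieBoost \cite{Selfie} was designed to avoid this cost by discarding every classifier except the latest. However, the lemma that guarantees its progress adds a copy of the target network in each iteration. The single network it provably obtains is therefore as large as an ensemble. The paper ends with the expectation that this growth is unnecessary. This leads to a basic question: can a booster really forget its weak hypotheses, and get by with about the memory of one network?

We know of two general upper bounds. One stores the ensemble. The other ignores the weak learner and stores the at most $k$ examples on which the halving algorithm errs \cite{Littlestone}, which costs $k$ times the length of an example. More is known for statistical query learners. Steinhardt, Valiant and Wager \cite{SVW} simulate them using $k$ times a logarithmic number of bits, by keeping a short description of the version space. Gonen, Lovett and Moshkovitz \cite{GLM} combine this with boosting under a known distribution; see also \cite{MT}. These methods rely on the answer to a query being one number, whereas a general weak learner answers with a whole function.

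Other work reduces the number of weak hypotheses under assumptions on the base class \cite{AGHM} or closure properties of the target class \cite{PT}. In the opposite direction, a factor $1/\gamma^2$ in circuit size is unavoidable when no small circuit computes the labels \cite{BHKT,Kumar}. That lower bound does not apply when a small network does compute them.

We give an algorithm, ForgetBoost, for the case of a known input distribution. It works with every weak learner, even one that knows the target and answers adversarially. For each integer $J$ it uses
\[
O(k^{1+1/J}+\log N)\ \text{ bits}
\qquad\text{and}\qquad
N=\tilde O(k^6)\cdot\bigl(2/(\gamma\epsilon)\bigr)^{O(2^J)}\ \text{ examples},
\]
in addition to a buffer for the latest weak hypothesis (Theorem~\ref{thm:main}). Thus $\gamma$ and $\epsilon$ affect the memory only through an additive logarithm, and the length of an example does not affect it at all.

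Two unconditional lower bounds show that the form of this result is right. First, when $\gamma=k^{-2}$, a booster that reads $k^{J/8}$ examples may need $k^{1+1/J-o(1)}$ bits, even for single neurons with Gaussian inputs (Theorem~\ref{thm:lower}). So the exponent $1$ can be approached, but no fixed polynomial sample size attains it. Second, if the input distribution is unknown, then storing the whole ensemble is optimal up to a constant factor (Theorem~\ref{thm:unknown}).

We work in the usual model for memory--sample tradeoffs \cite{Raz,GLM}, which does not charge for computation. A closing remark shows that, if one-way functions exist, Theorem~\ref{thm:main} has no polynomial-time version.

\section{The ForgetBoost Algorithm}

Let $\cH$ be a known class of at most $2^k$ functions from $X$ to $\{\pm1\}$, such as the networks of a given architecture and precision. The examples are independent pairs $(x,f^*(x))$, where $x\sim D$ and $f^*\in\cH$ is unknown. The distribution $D$ is known, except in Theorem~\ref{thm:unknown}. We write $\ip{a}{b}=\E_{x\sim D}[a(x)b(x)]$ and $\dist(f,h)=\Pr_{x\sim D}[f(x)\ne h(x)]$. All functions are measurable, and $\log$ is to base $2$.

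A \emph{query} is a function $w:X\times\{\pm1\}\to[0,1]$, giving the probability of keeping each example. Its \emph{mass} is $Z(w)=\E[w(x,f^*(x))]$. A \emph{$(\gamma,\zeta)$-weak learner} answers every query of mass at least $\zeta$ with a function $g:X\to[-1,1]$ such that
\begin{equation}\label{eqn:edge}
\E\bigl[w(x,f^*(x))\,f^*(x)\,g(x)\bigr]\ \ge\ \gamma\,Z(w).
\end{equation}
In other words, $g$ has edge $\gamma$ on the reweighted data. We assume nothing else about how $g$ is chosen.

A \emph{booster} has an $M$-bit state and a buffer that holds the latest weak hypothesis. In each of $N$ steps it reads one example and updates its state. It may then call the weak learner, which overwrites the buffer. The update may depend arbitrarily on the step number, the state, the buffer, the example and fresh random bits. The queries and the output are functions of the step number, the state and the buffer.

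As in \cite{SVW}, our algorithm maintains a version space $V\subseteq\cH$ that contains $f^*$. A weak hypothesis shrinks $V$, but recording it may cost far more bits than it reveals about $f^*$. So we exchange it for a member $h_1$ of $V$ that also correlates with the target, although more weakly. We then exchange $h_1$ for $h_2$, and so on. The exchanges are arranged so that the \emph{cost} of naming $h_{j+1}$ is about the information \emph{gained} from $h_j$. These quantities lie between $1$ and $k$, so they cannot fall by more than a factor $k^{1/J}$ in each of $J$ successive exchanges. Some $h_j$ is therefore worth its cost, and we forget everything else.

Given $\gamma,\epsilon\in(0,1]$ and an integer $J\ge1$, set
\[
\tau_0=\frac{\gamma\epsilon}{4},\quad
\tau_{j+1}=\frac{\tau_j^2}{4},\quad
\tau=\tau_{J+1},\quad
I=\Bigl\lceil\frac k\tau\Bigr\rceil,\quad
T=kI,\quad
\eta=\frac{\tau}{4T},\quad
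K=k^{1/J}.
\]
For the current $V$, and for $\phi:X\to[-1,1]$, define
\[
p=\frac1{|V|}\sum_{f\in V}f,\qquad
u_f=\frac{f-p}{2},\qquad
\capp(\phi,a)=\{f\in V:\ip{u_f}{\phi}\ge a\}.
\]
Each $u_f$ takes values in $[-1,1]$, and $\sum_{f\in V}u_f=0$. We call $h\in C$ \emph{$j$-central} in $C$ if
\[
|C\cap\capp(u_h,2\tau_{j+1})|\ \ge\ \tau_{j+1}|C|.
\]
For $0\le j\le J$ and $1\le i\le I$, the algorithm uses an ordering $L_{j,i}$ of $V$. These orderings are supplied by Lemma~\ref{lem:key}.

Both $\dist(f^*,h)$ and $\ip{u_{f^*}}{\phi}=\E[(y-p(x))\phi(x)/2]$ are expectations of known functions of an example $(x,y)$, with values in $[-1,1]$. To \emph{estimate} such a quantity, we read fresh examples, round each value randomly and without bias to $\pm1$, and average using a counter.

\begin{algo}{ForgetBoost}
\textbf{Initialization:} $V=\cH$ \\
\textbf{for} $t=1,\ldots,T$, carry out the first case that applies \+ \\
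\textbf{Case 1:} some $h\in V$ is within distance $\epsilon/2$ of at least half of $V$ \+ \\
estimate $\dist(f^*,h)$ \\
\textbf{if} the estimate is at most $3\epsilon/4$ \textbf{then} output $h$ and halt \\
\textbf{else} $V\leftarrow\{f\in V:\dist(f,h)>\epsilon/2\}$ \- \\
\textbf{Case 2:} some $\phi:X\to[-1,1]$ has $|\capp(\phi,\tau_J)|\ge|V|/I$ \+ \\
cut $[\tau_J/2,\tau_J)$ into $T$ equal half-open intervals \\
choose one, $[a,a')$, that contains $\ip{u_f}{\phi}$ for at most $|V|/T$ members $f\in V$ \\
estimate $\ip{u_{f^*}}{\phi}$ \\
\textbf{if} the estimate is at least $(a+a')/2$ \textbf{then} $V\leftarrow\capp(\phi,a)$ \\
\textbf{else} $V\leftarrow V\setminus\capp(\phi,a')$ \- \\
\textbf{Case 3:} otherwise \+ \\
call the weak learner with $w(x,y)=(1-y\,p(x))/2$ and receive $g$ \\
$(C_0,h_1)\leftarrow\texttt{Descend}(g,0)$ and $b_0\leftarrow k$ \\
\textbf{for} $j=1,\ldots,J$ \+ \\
$(C_j,h_{j+1})\leftarrow\texttt{Descend}(u_{h_j},j)$ and $b_j\leftarrow\log(|V|/|C_j|)$ \\
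\textbf{if} $b_{j-1}\le Kb_j$ \textbf{then} $V\leftarrow C_j$ and go to the next $t$
\end{algo}

\begin{algo}{Descend$(\phi,j)$}
$C\leftarrow\capp(\phi,\tau_j)$ \\
\textbf{for} $i=1,\ldots,I$ \+ \\
let $h$ be the first $j$-central member of $C$ in the ordering $L_{j,i}$ \\
estimate $\ip{u_{f^*}}{u_h}$ \\
\textbf{if} the estimate is at least $3\tau_{j+1}/2$ \textbf{then} return $(C,h)$ \\
\textbf{else} $C\leftarrow C\setminus\capp(u_h,2\tau_{j+1})$
\end{algo}

The orderings, and the choices made in Cases 1 and 2, are fixed in advance as functions of $V$. If $V$ or $C$ becomes empty, or if a loop runs out, the algorithm aborts.

\section{Analysis}

Our main theorem bounds the error, the memory and the sample size of ForgetBoost.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. For every $f^*\in\cH$ and every $(\gamma,\epsilon/4)$-weak learner, with probability at least $1-\delta$ ForgetBoost outputs $h\in\cH$ with $\dist(f^*,h)\le\epsilon$. It calls the weak learner at most $k$ times, reads
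\[
N=k^6\,\bigl(2/(\gamma\epsilon)\bigr)^{O(2^J)}\log(2k/\delta)
\]
examples, and uses $M=O(k^{1+1/J}+\log N)$ bits of state. The implied constants are absolute.
\end{theorem}

\begin{proof}
We use the two properties of \texttt{Descend} proved in Lemma~\ref{lem:key} below.

\emph{Every round shrinks $V$ by a factor of at most $1-1/I$.} In Case 1, at least half of $V$ is deleted. In Case 2, let $\theta$ be the density of $\capp(\phi,\tau_J/2)$ in $V$. The numbers $\ip{u_f}{\phi}$ have mean zero and are at least $-1$, so $\theta\tau_J/2\le1-\theta$. This gives $1-\theta\ge\tau_J/3\ge1/I$, and the first outcome deletes at least this fraction. The second outcome deletes $\capp(\phi,\tau_J)$, which has density at least $1/I$. In Case 3, we have $C_j\subseteq\capp(u_{h_j},\tau_J)$, and Case 2 does not apply. Hence
\begin{equation}\label{eqn:gain}
b_j>\log I\ge2\qquad(1\le j\le J).
\end{equation}
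In particular, Case 3 occurs at most $k$ times. Its loop over $j$ cannot run out, since that would give $k=b_0>K^Jb_J>k$.

\emph{Samples.} There are at most $T+k(J+1)I=(J+2)T$ estimates. We give each $O(\eta^{-2}\log(JT/\delta))$ examples. By Hoeffding's inequality, with probability at least $1-\delta$ all of them have error less than $\eta$. Since $\tau=4(\gamma\epsilon/16)^{2^{J+1}}$ and $T=O(k^2/\tau)$, the total number of examples is as claimed.

\emph{Correctness.} Assume that all errors are less than $\eta$. We show that $f^*$ stays in $V$. In Case 1, we have $\eta\le\epsilon/4$. So an output has error at most $\epsilon$, and if there is no output then $f^*$ is kept. In Case 2, $f^*$ is kept because $\eta\le(a'-a)/2$.

In Case 3, more than half of $V$ is at distance greater than $\epsilon/2$ from $f^*$, since Case 1 does not apply. The mass $Z(w)$ is the average distance from $f^*$ to the members of $V$, so $Z(w)>\epsilon/4$. The left side of \eqref{eqn:edge} equals $\ip{u_{f^*}}{g}$. Therefore $f^*\in\capp(g,\tau_0)$.

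Now consider a call \texttt{Descend}$(\phi,j)$ with $f^*\in\capp(\phi,\tau_j)$. By Lemma~\ref{lem:key}(a), a central member exists as long as $C$ is nonempty. If a step does not return, then $\ip{u_{f^*}}{u_h}<2\tau_{j+1}$. Such a step keeps $f^*$ in $C$ and deletes at least a fraction $\tau$ of $C$. As $2^k(1-\tau)^I<1$, some step returns. The returned pair satisfies $f^*\in C$ and $f^*\in\capp(u_h,\tau_{j+1})$. By induction on $j$, every $C_j$ contains $f^*$.

Finally, $2^k(1-1/I)^T<1$, so the algorithm produces an output within $T$ rounds.

\emph{Memory.} Call a nonempty set $V'$ a \emph{child} of $V$ if one round can lead from $V$ to $V'$, for some weak hypothesis and some values of the estimates, accurate or not. Let $c=2K+9$. We claim that
\begin{equation}\label{eqn:kraft}
\sum_{V'\text{ a child of }V}|V'|^c\ \le\ (1+1/T)\,|V|^c.
\end{equation}
In Case 1 there is at most one child. In Case 2 there are at most two, and their sizes add up to at most $(1+1/T)|V|$. Both cases satisfy \eqref{eqn:kraft}.

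For Case 3, fix an integer $n\ge1$ and count the children $C_j$ with $n\le b_j<n+1$. Such a child is determined by $j$, by $h_j$, and by the step at which \texttt{Descend}$(u_{h_j},j)$ returned. The stopping rule gives $b_{j-1}\le K(n+1)$. If $j=1$, there are at most $2^k=2^{b_0}\le2^{K(n+1)}$ possibilities for $h_j$. If $j\ge2$, then $h_j$ is determined by the step $i$ at which the previous call returned and by its position in $L_{j-1,i}$. By Lemma~\ref{lem:key}(b), this position is at most $2I\cdot2^{b_{j-1}}$. The number of these children is thus at most
\[
2JI^3\,2^{K(n+1)}\ \le\ I^4\,2^{K(n+1)}.
\]
If there is any such child, then $I<2^{n+1}$ by \eqref{eqn:gain}. So their number is at most $2^{(K+4)(n+1)}\le2^{(c-1)n}$. Each has $|V'|^c\le2^{-cn}|V|^c$, and summing over $n\ge1$ proves \eqref{eqn:kraft}.

Let $\cV_t$ be the family of all sets that can be the version space at the start of round $t$. This family does not depend on the target or on the weak learner. By \eqref{eqn:kraft},
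\[
|\cV_t|\ \le\ \sum_{V\in\cV_t}|V|^c\ \le\ (1+1/T)^T\,2^{ck}\ \le\ e\,2^{ck}.
\]
The booster stores $t$ and the index of $V$ in $\cV_t$. Within a round it also stores $j$, $i$, $h_j$, the integer $|C_{j-1}|$, and the counters of one estimate. These take $O(k+\log N)$ bits. Together with the buffer, they determine the current $C$ and $h$. The total is $ck+O(k+\log N)$ bits.
\end{proof}

It remains to show that \texttt{Descend} can always find a replacement, and that the replacement has a short name. Part (a) is the second-moment argument behind the Johnson bound. Part (b) names an element by its position in a random list, as in message compression \cite{HJMR}.

\begin{lemma}\label{lem:key}
Let $V\subseteq\cH$ be nonempty and let $0\le j\le J$.
\begin{enumerate}
\item[(a)] For every $\phi:X\to[-1,1]$, every nonempty $C\subseteq\capp(\phi,\tau_j)$ has at least $\tau_{j+1}|C|$ members that are $j$-central.
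\item[(b)] The orderings $L_{j,1},\ldots,L_{j,I}$ can be chosen so that the following holds for all $h\in V$. If \textup{\texttt{Descend}}$(u_h,j)$ returns $(C,h')$ at step $i$, then the position of $h'$ in $L_{j,i}$ is at most $2I|V|/|C|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m$ be the mean of $u_f$ over $C$. Then $\|m\|\ge\ip{m}{\phi}\ge\tau_j$. So for independent uniform $f,h\in C$ we have $\E\ip{u_f}{u_h}=\|m\|^2\ge4\tau_{j+1}$. The inner products are at most $1$, and hence
\[
\Pr\bigl[\ip{u_f}{u_h}\ge2\tau_{j+1}\bigr]\ \ge\ 2\tau_{j+1}.
\]
The $h$ that are not central contribute at most $\tau_{j+1}$ to this probability. So $h$ is central with probability at least $\tau_{j+1}$.

(b) Choose the orderings one after another. Once $L_{j,1},\ldots,L_{j,i-1}$ are fixed, the set $C$ at step $i$ of \texttt{Descend}$(u_h,j)$ is determined by $h$. So there are at most $2^k$ nonempty sets $C$ to consider. By (a), the central members of each have density at least $\tau|C|/|V|$ in $V$. A uniformly random ordering has none of them in its first $\lceil I|V|/|C|\rceil$ positions with probability at most $e^{-\tau I}\le e^{-k}$. Since $2^ke^{-k}<1$, some ordering works for all of these sets.
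\end{proof}

\section{Lower Bounds}

We first show that the excess $k^{1/J}$ cannot be removed. The weak learner in the next theorem answers all queries down to mass $1/N$, where $N$ is the bound on the number of examples. For lighter queries, a booster cannot expect even one example to pass the filter.

\begin{theorem}\label{thm:lower}
Fix an integer $J\ge8$. For infinitely many $k$ there is a class $\cH$ of at most $2^k$ homogeneous halfspaces with the following property. Let $D$ be the standard Gaussian distribution, $\gamma=k^{-2}$ and $N=\lfloor k^{J/8}\rfloor$. Suppose that a booster reads $N$ examples and reaches error at most $1/4$ with probability at least $1/2$, for every $f^*\in\cH$ and every $(\gamma,1/N)$-weak learner that answers with members of $\cH$. Then its state has at least $k^{1+1/J-o(1)}$ bits.
\end{theorem}

The hypotheses encode restrictions of a low-degree polynomial to hyperplanes, like the tables of a low-degree test \cite{RS}. Restrictions of the same polynomial are correlated. Using this, the weak learner can keep answering without revealing the target's hyperplane, until the booster has stored essentially the whole polynomial. The stream does not reveal the hyperplane either, by a hide-and-seek argument in the style of Shamir \cite{Shamir}.

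\begin{proof}
\emph{The class.} Let $d\to\infty$, and let $q$ be a prime in $[d^J,2d^J]$. Let $\Pi_1,\ldots,\Pi_R$ be the hyperplanes through the origin in $\F_q^{J+1}$, so that $R=(q^{J+1}-1)/(q-1)\ge q^J$. Let $\cG$ be the set of polynomials of degree at most $d$ on $\F_q^{J+1}$. An input $x$ has an independent standard Gaussian coordinate $x_{v,s}$ for each $v\in\F_q^{J+1}$ and $s\in\F_q$. For $G\in\cG$ and $i\in[R]$, put
\[
S_{G,i}(x)=q^{-J/2}\sum_{v\in\Pi_i}x_{v,G(v)},\qquad
f_{G,i}=\sign(S_{G,i}),\qquad
\bar f_G=\frac1R\sum_{i}f_{G,i}.
\]
Let $\cH=\{\pm f_{G,i}\}$. Since $f_{G,i}$ depends only on $i$ and the restriction of $G$ to $\Pi_i$, we may take
\[
k=\Bigl\lceil\log(2R)+\tbinom{d+J}{J}\log q\Bigr\rceil=\Theta(d^J\log d).
\]
For large $d$ we then have $q\le k\le q^{1+o(1)}$ and $d=k^{1/J-o(1)}$, and
\[
\log|\cG|=\tbinom{d+J+1}{J+1}\log q\ \ge\ dk/(2J).
\]
We show that every booster with $M\le dk/(4J)$ fails.

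\emph{One polynomial.} Fix $G$. The $S_{G,i}$ are standard Gaussians with pairwise correlation exactly $1/q$. On an enlarged probability space we can therefore write
\[
S_{G,i}=q^{-1/2}\,U+(1-1/q)^{1/2}\,\xi_i,
\]
where $U,\xi_1,\ldots,\xi_R$ are independent standard Gaussians. Given $U$, the signs $f_{G,i}(x)$ are independent with mean $\psi(U)$. Here $\psi(z)=2\Phi(\beta z)-1$, $\beta=(q-1)^{-1/2}$, and $\Phi$ is the standard Gaussian distribution function. The function $\psi$ is $\beta$-Lipschitz.

All off-diagonal entries of the Gram matrix of the $f_{G,i}$ equal $\E[\psi(U)^2]\le\beta^2$. So $\|\bar f_G\|=o(1)$, and the Gram matrix of the centered functions $f_{G,i}-\bar f_G$ has norm at most $1$. The latter means that
\begin{equation}\label{eqn:bessel}
\sum_i\ip{f_{G,i}-\bar f_G}{\phi}^2\ \le\ \|\phi\|^2\qquad\text{for all }\phi.
\end{equation}

Let $Y_G$ be $\sum_iS_{G,i}$ scaled to variance $1$. Its squared correlation with $U$ is $1/(1+(q-1)/R)$, which gives $\E(Y_G-U)^2\le2(q-1)/R$. Also $\E(\bar f_G-\psi(U))^2\le1/R$. Hence
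\begin{equation}\label{eqn:approx}
\|\bar f_G-\psi(Y_G)\|^2\ \le\ 6/R.
\end{equation}
In $Y_G$, all coordinates $x_{v,G(v)}$ with $v\ne0$ have the same coefficient, and the coefficient at $v=0$ is at most $q+1$ times as large. Distinct polynomials $G,G'$ agree on at most $dq^J$ points, so
\begin{equation}\label{eqn:corr}
0\ \le\ \E[Y_GY_{G'}]\ \le\ \frac{(q+1)^2+dq^J}{q^{J+1}-1}\ \le\ \frac{2d}{q}.
\end{equation}

\emph{A query defeats few polynomials.} Write a query as $w(x,y)=A(x)+yB(x)$, so that $|B|\le A\le1$, and let $a=\E A$. Its mass is at most $2a$. The left side of \eqref{eqn:edge} equals $\ip{Af^*+B}{g}$. Say that $w$ \emph{defeats} $G$ if $a\ge1/(2N)$ and
\[
|\ip{A\bar f_G+B}{h}|\le4\gamma a\qquad\text{for all }h\in\cH.
\]
Let $n=\lceil\log R\rceil$. We claim that a query defeats fewer than $2n$ polynomials.

Suppose that $w$ defeats both $G$ and $G'$. Then $|\ip{A(\bar f_G-\bar f_{G'})}{h}|\le8\gamma a$ for all $h\in\cH$. Averaging over $h=f_{G,i}$ and over $h=f_{G',i}$ gives $\E[A(\bar f_G-\bar f_{G'})^2]\le16\gamma a$. By \eqref{eqn:approx},
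\begin{equation}\label{eqn:close}
\E\bigl[A\,(\psi(Y_G)-\psi(Y_{G'}))^2\bigr]\ \le\ 48\gamma a+36/R.
\end{equation}

Now suppose that $w$ defeats $2n$ distinct polynomials $G_1,G_1',\ldots,G_n,G_n'$. By \eqref{eqn:corr}, the covariance matrix of their $Y$'s has all eigenvalues at least $1/2$. So the covariance matrix of the $n$ differences $Y_{G_r}-Y_{G_r'}$ has all eigenvalues at least $1$. The probability that all differences lie in $[-1/2,1/2]$ is therefore at most $(2\pi)^{-n/2}\le1/R$. The probability that one of the $2n$ values $|Y|$ exceeds $1/\beta$ is at most $4ne^{-(q-1)/2}\le1/R$.

We have $\psi'\ge0.48\beta$ on $[-1/\beta,1/\beta]$. So outside these two events,
\[
\sum_{r=1}^n\bigl(\psi(Y_{G_r})-\psi(Y_{G_r'})\bigr)^2\ \ge\ \frac1{20q}.
\]
Multiplying by $A$, taking expectations and using \eqref{eqn:close}, we get
\[
\frac{a-2/R}{20q}\ \le\ n\,(48\gamma a+36/R).
\]
But $\gamma\le q^{-2}$, $1/(aR)\le2N/R\le q^{-2}$ and $n=O(\log q)$, so this is false for large $d$. The claim follows.

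\emph{The weak learner.} Let the target be $f_{G,i}$. We first define a \emph{default answer} to $w$, which depends on $G$ but not on $i$. If $a\ge1/(2N)$ and $w$ does not defeat $G$, it is a fixed $h\in\cH$ with $\ip{A\bar f_G+B}{h}>4\gamma a$. Such an $h$ exists because $\cH=-\cH$. For other queries it is a fixed member of $\cH$. The weak learner gives the default answer whenever this is allowed, and otherwise answers with the target itself. It is thus a valid $(\gamma,1/N)$-weak learner.

Suppose that $w$ does not defeat $G$. If $a<1/(2N)$, every answer is allowed. Otherwise the default answer $h$ satisfies \eqref{eqn:edge} unless $|\ip{f_{G,i}-\bar f_G}{Ah}|>2\gamma a$. Since $\|Ah\|^2\le a$, by \eqref{eqn:bessel} this happens for at most $1/(4\gamma^2a)\le Nk^4$ indices $i$. We call these indices \emph{exposed} by $w$.

Choose $G$ and $i$ uniformly. By averaging over its coins, we may assume that the booster is deterministic. Its \emph{configuration}, meaning its state and buffer just after an update, has at most $M+k$ bits. So it has at most $N2^{M+k}$ possible queries. The probability that any of them defeats $G$ is at most $2nN2^{M+k}/|\cG|=o(1)$. Fix a $G$ that none of them defeats, and consider the run in which all answers are default answers. In this run, each configuration is a function of the previous configuration and the new example, and this function does not depend on $i$.

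\emph{The stream hides $i$.} Define a reference example by drawing $(U,x)$ as above, and then drawing a label $y$ with mean $\psi(U)$, independently of $x$ given $U$. Let $\pi=\Pr[f_{G,i}(x)=y\mid U,y]$. This is also the probability of the label $y$ given $U$, so $\E[1/\pi]=2$. Under the target $f_{G,i}$, the pair $(U,y)$ has the same law as in the reference. Given $(U,y)$, the law of $x$ is the reference law conditioned on $f_{G,i}(x)=y$.

Let $\Xi$ be any randomized function of $(x,y)$ with at most $2^{M+k}$ values. Let $\iota_i$ be the mutual information, in nats and under the reference, between $\Xi$ and $f_{G,i}(x)$ given $(U,y)$. These $R$ signs are conditionally independent, so $\sum_i\iota_i\le M+k$.

Let $\Delta_i(U,y)$ be the total variation distance between the conditional laws of $\Xi$ under target $i$ and under the reference. Pinsker's inequality gives $\iota_i\ge2\,\E[\pi\Delta_i^2]$. By Cauchy--Schwarz,
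\[
\E\Delta_i\ \le\ \sqrt{\E[1/\pi]\;\E[\pi\Delta_i^2]}\ \le\ \sqrt{\iota_i}.
\]
So the two laws of $\Xi$ are within $\sqrt{(M+k)/R}$ of each other, on average over $i$.

Apply this to each step in turn, with $\Xi$ the next configuration and with the previous configuration drawn from the reference run. By the triangle inequality, at every time the laws of the configuration under target $i$ and under the reference are within $N\sqrt{(M+k)/R}$, on average over $i$.

\emph{Conclusion.} The query made from a given configuration exposes at most $Nk^4$ indices. An output $\phi:X\to\{\pm1\}$ with error at most $1/4$ has $\ip{f_{G,i}-\bar f_G}{\phi}\ge1/4$. By \eqref{eqn:bessel}, a given output achieves this for at most $16$ indices. In the reference run, the configuration is independent of $i$. So in the run with target $i$, the probability that $i$ is ever exposed, or that the output is accurate, is at most
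\[
(N+1)\left(\frac{Nk^4}{R}+N\sqrt{\frac{M+k}{R}}\right)=o(1).
\]
Here we used $M+k\le k^2$, $N^2\le k^{J/4}$, $R\ge k^{J-o(1)}$ and $J\ge8$. If $i$ is never exposed, the run with default answers is the real run. Hence, for some target, the booster succeeds with probability $o(1)$.
\end{proof}

For $\gamma=k^{-2}$, $\epsilon=1/4$ and a large constant $C$, the two theorems show that boosting with $k^C$ examples takes between $k^{1+\Omega(1/C)}$ and $k^{1+O(1/\log C)}$ bits in the worst case. We do not know the exact dependence on $C$.

Next we show that knowledge of $D$ is essential. We use the following theorem of Raz \cite[Theorem 1]{Raz}. There is $\alpha_0>0$ such that, for uniform $\kappa\in\F_2^k$, a streaming algorithm with $k^2/25$ bits that reads at most $2^{\alpha_0k}$ pairs $(r,r\cdot\kappa)$, with independent uniform $r\in\F_2^k$, outputs $\kappa$ with probability $O(2^{-\alpha_0k})$. We append to each input an encryption of its label under the scheme of \cite{Raz}. A small hypothesis then fits the data, but a learner with little memory cannot find it.

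\begin{theorem}\label{thm:unknown}
There are constants $c,\epsilon_0>0$ such that the following holds for all large $k$. Let $\gamma\le1/8$ and $\epsilon\le\epsilon_0$, and suppose that $n=\lfloor\ln(1/\epsilon)/\gamma^2\rfloor$ is at most $ck$. Then there are a class $\cH$ of size at most $2^{2k}$ and a family of distributions, each labeled by a member of $\cH$, with two properties.
\begin{enumerate}
\item[(a)] One streaming algorithm, with $O(k)$ bits and $\mathrm{poly}(k)$ examples, finds a member of $\cH$ with edge $\gamma$ on any reweighting of any of the distributions, with probability at least $1-2^{-k}$.
\item[(b)] A streaming algorithm that reads at most $2^{ck}$ examples, and on each of the distributions reaches error at most $\epsilon$ with probability at least $2/3$, uses at least $ckn$ bits.
\end{enumerate}
\end{theorem}

Part (b) covers all streaming algorithms, including boosters run with the weak learner of part (a). Boosting by filtering \cite{Freund} matches it with $O(kn)$ bits.

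\begin{proof}
An input is $x=(i,z,r,b)\in[k]^n\times\{\pm1\}^n\times\F_2^k\times\{\pm1\}$. The class consists of the functions $b\,(-1)^{r\cdot\kappa}$ for $\kappa\in\F_2^k$, and the \emph{voters} $z_t\,\theta(i_t)$ for $t\in[n]$ and $\theta\in\{\pm1\}^k$.

There is one distribution for each $\kappa$ and each $\Theta=(\theta_1,\ldots,\theta_n)\in\{\pm1\}^{kn}$. Draw $y$, $i$ and $r$ uniformly. Draw independent signs $\xi_1,\ldots,\xi_n$ with mean $4\gamma$, conditioned on $\sum_t\xi_t\ge2\gamma n$. Set $z_t=y\,\xi_t\,\theta_t(i_t)$ and $b=y\,(-1)^{r\cdot\kappa}$. The label $y$ is then computed by a member of $\cH$.

(a) Every example satisfies $y\sum_tz_t\theta_t(i_t)\ge2\gamma n$. Under any reweighting, let $v_{t,j}=\E[yz_t\mathbf 1\{i_t=j\}]$. Then $\sum_j|v_{t,j}|\ge2\gamma$ for some $t$. Estimate the $v_{t,j}$ one after another to within $\gamma/(4k)$. Keep the estimated signs and the sum of absolute values only for the current $t$ and for the best $t$ so far. The resulting voter has edge at least $2\gamma-\gamma/2$.

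(b) We first consider a fixed randomized predictor that sees only $(i,z)$. Suppose that $\Theta$ and $\Theta'$ agree in at most $kn/64$ entries, and for the moment omit the conditioning on $\xi$. Given $i$, compare the law of $z$ under $(\Theta,y)$ with its law under $(\Theta',-y)$. These product distributions differ only in the coordinates $t$ with $\theta_t(i_t)=\theta'_t(i_t)$. If there are $\ell$ such coordinates, their Bhattacharyya coefficient is $(1-16\gamma^2)^{\ell/2}$. The overlap $\sum_z\min(P(z),P'(z))$ of two distributions is at least half the square of this coefficient. Since $\E\ell\le n/64$, Jensen's inequality shows that the errors of the predictor under $\Theta$ and $\Theta'$ add up to at least
\[
\tfrac12(1-16\gamma^2)^{n/64}\ \ge\ \tfrac12e^{-\gamma^2n/2}\ \ge\ \tfrac12\sqrt\epsilon.
\]
By Hoeffding's inequality, the conditioning changes each error by at most $e^{-2\gamma^2n}\le2\epsilon^2$. So the true errors add up to at least $\sqrt\epsilon/3$.

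Let $\mathcal A$ be the set of $\Theta$ for which the error is below $\sqrt\epsilon/6$. We have shown that $\mathcal A$ and $-\mathcal A$ are at Hamming distance greater than $kn/64$. Apply McDiarmid's inequality to the distance from a uniform point to $\mathcal A$. On one of the two sets, this distance deviates from its mean by at least $kn/128$. The sets have the same size, so $\mathcal A$ has density at most $e^{-kn/8192}$.

Now take a learner as in (b) with $M<ckn$ bits. Consider the test that trains it, tries its output on $\lfloor1/(10\epsilon)\rfloor$ further examples, and accepts if there is no mistake. For uniform $\kappa$ and $\Theta$, the test accepts with probability at least $0.6$.

Suppose instead that each sign $(-1)^{r\cdot\kappa}$ is replaced by a fresh random sign. Each of the $2^M$ possible outputs then acts as a randomized predictor that sees only $(i,z)$. So the test accepts with probability at most
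\[
2^Me^{-kn/8192}+(1-\sqrt\epsilon/6)^{\lfloor1/(10\epsilon)\rfloor}\ \le\ 0.2,
\]
provided that $c$ and $\epsilon_0$ are small.

We finish by showing that the test cannot distinguish the two experiments. For fixed $\Theta$, it is a streaming algorithm on the pairs $(r,(-1)^{r\cdot\kappa})$, since it can generate $(i,z,y)$ itself. For small $c$ it has $M+1\le k^2/25$ bits. It reads at most $2^{\alpha_0k/4}$ pairs, because $1/\epsilon\le e^{ck}$. Let $\mu$ be the posterior of $\kappa$ given its state after any number of real pairs. Raz's theorem gives $\E\max_\kappa\mu(\kappa)=O(2^{-\alpha_0k})$, and Parseval's identity gives
\[
\E_r\Bigl(\sum_\kappa\mu(\kappa)(-1)^{r\cdot\kappa}\Bigr)^2=\sum_\kappa\mu(\kappa)^2\ \le\ \max_\kappa\mu(\kappa).
\]
Replace the real signs by random ones, one at a time, starting from the last. Each replacement changes the acceptance probability by $O(2^{-\alpha_0k/2})$. The total change is $o(1)$, which is a contradiction.
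\end{proof}

\paragraph{Remark:} If one-way functions exist, the memory bound of Theorem~\ref{thm:main} cannot be achieved in polynomial time. Let $m=k^C$ for an integer $C\ge3$, and let $D$ be uniform on $[m]$. Let the truth tables of $\cH$ be the outputs of a pseudorandom generator from $k$ bits to $m$ bits \cite{HILL}. Split $[m]$ into blocks of size $k$. The weak learner answers with $f^*$ on the heaviest block and with $0$ elsewhere. This answer takes $O(k)$ bits and has edge $\gamma=k/m$.

Suppose that a booster's updates, queries and output can be evaluated in polynomial time. Then we can simulate it efficiently, with this weak learner, on any given truth table. If it has $o(m)$ bits, it has only $2^{o(m)}$ possible outputs, so it almost never comes within distance $1/4$ of a random table. The same must then hold for a pseudorandom table. An efficient booster therefore needs $\Omega(k/\gamma)$ bits on this class, while ForgetBoost needs $O(k^{1+\alpha})$ for any fixed $\alpha>0$.

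\begin{thebibliography}{99}

\bibitem{AGHM}
N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran.
\newblock Boosting simple learners.
\newblock In \emph{STOC}, 2021.

\bibitem{BHKT}
G.~Blanc, A.~Hayderi, C.~Koch, and L.-Y. Tan.
\newblock The sample complexity of smooth boosting and the tightness of the hardcore theorem.
\newblock In \emph{FOCS}, 2024.

\bibitem{Freund}
Y.~Freund.
\newblock Boosting a weak learning algorithm by majority.
\newblock \emph{Information and Computation}, 121(2):256--285, 1995.

\bibitem{FS}
Y.~Freund and R.~E. Schapire.
\newblock A decision-theoretic generalization of on-line learning and an application to boosting.
\newblock \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{GLM}
A.~Gonen, S.~Lovett, and M.~Moshkovitz.
\newblock Towards a combinatorial characterization of bounded-memory learning.
\newblock In \emph{NeurIPS}, 2020.

\bibitem{HJMR}
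P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan.
\newblock The communication complexity of correlation.
\newblock \emph{IEEE Transactions on Information Theory}, 56(1):438--449, 2010.

\bibitem{HILL}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby.
\newblock A pseudorandom generator from any one-way function.
\newblock \emph{SIAM Journal on Computing}, 28(4):1364--1396, 1999.

\bibitem{Kumar}
V.~M. Kumar.
\newblock Most juntas saturate the hardcore lemma.
\newblock \emph{arXiv:2510.25165}, 2025.

\bibitem{Littlestone}
N.~Littlestone.
\newblock Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\newblock \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem{MT}
M.~Moshkovitz and N.~Tishby.
\newblock A general memory-bounded learning algorithm.
\newblock \emph{arXiv:1712.03524}, 2017.

\bibitem{PT}
A.~Prairie and L.-Y. Tan.
\newblock Boosting with list-decodable codes.
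\newblock \emph{arXiv:2607.05791}, 2026.

\bibitem{Raz}
R.~Raz.
\newblock Fast learning requires good memory: A time-space lower bound for parity learning.
\newblock In \emph{FOCS}, 2016. arXiv:1602.05161.

\bibitem{RS}
R.~Raz and S.~Safra.
\newblock A sub-constant error-probability low-degree test, and a sub-constant error-probability {PCP} characterization of {NP}.
\newblock In \emph{STOC}, 1997.

\bibitem{Schapire}
R.~E. Schapire.
\newblock The strength of weak learnability.
\newblock \emph{Machine Learning}, 5(2):197--227, 1990.

\bibitem{Selfie}
S.~Shalev-Shwartz.
\newblock SelfieBoost: A boosting algorithm for deep learning.
\newblock arXiv preprint, 2014.

\bibitem{Shamir}
O.~Shamir.
\newblock Fundamental limits of online and distributed algorithms for statistical learning and estimation.
\newblock In \emph{NIPS}, 2014.

\bibitem{SVW}
J.~Steinhardt, G.~Valiant, and S.~Wager.
\newblock Memory, communication, and statistical queries.
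\newblock In \emph{COLT}, pages 1490--1516, 2016.

\end{thebibliography}

\end{document}
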